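# Near-Optimal Quadratic Models of Noisy Functions: A Polylogarithmic Guarantee and a Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-based derivative-free methods fit a quadratic to whatever noisy function values are at hand. How close can an efficient algorithm come to the best model that those values allow? We consider functions with a Lipschitz Hessian, $m$ arbitrary sample points, and known bounds on the noise. We show that, in every dimension, a semidefinite program yields a model whose worst-case error is within a factor $O((\log m)^{3/2})$ of the smallest possible for that sample set. Under the randomized exponential time hypothesis, and with the dimension part of the input, we show that no polynomial-time algorithm achieves a factor $(\log m)^\kappa$ with $\kappa<1/8$, even for exact values. Under the same hypothesis, this function class has no interpolation conditions that are checkable in polynomial time, even up to a constant factor.

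## 1 Introduction and Motivation

Many derivative-free methods [6] replace a smooth objective $f_s$ near a point $x_1$ by a quadratic

$$q(x)=c+g^Tx+\tfrac12x^THx,\tag{1}$$

built from function values on a set $\mathcal X=\{x_1,\dots,x_m\}\subset\mathbb R^n$. The set is often left over from earlier iterations and can have any geometry. When the values come from a simulation, we know only that

$$|f_s(x_i)-f_i|\le\epsilon_i,\qquad i=1,\dots,m.\tag{2}$$

For this setting Kannan and Wild [14] proposed the model that solves

$$\min_{c,g,H=H^T}\left\{\tfrac12\|H\|_F^2:\ |q(x_i)-f_i|\le\epsilon_i,\ i=1,\dots,m\right\}.\tag{3}$$

This program uses the noise bounds and can be posed on any sample set. The error bounds for it and for related models [3, 5, 6, 14] are stated in terms of the conditioning of $\mathcal X$. They do not say whether a much better model could be obtained from the same data.

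A small example shows that the question matters. Suppose that $\nabla^2f_s$ is known to be 1-Lipschitz and that exact values are given at $x_1=(0,0)$, $(\pm1,0)$, $(0,\pm\delta)$, and $(1,\delta)$, with $0<\delta\le1$. The natural tolerances in (3) are the Taylor remainder bounds $\|x_i\|^3/6$, which guarantee feasibility. For $f_s(y,z)=yz/(6\delta)$, the program then returns $H=0$, an error of $1/(6\delta)$. Yet second differences of the six values determine $\nabla^2f_s(x_1)$ to within an absolute constant.

In this paper we compare a model with the best possible one for the same sample set and noise bounds. For functions with a Lipschitz Hessian, we prove two results.

1. A polynomial-time algorithm comes within a factor $O((\log m)^{3/2})$ of the optimal worst-case error. The factor does not depend on $n$, on the geometry of $\mathcal X$, or on the seminorm that measures the error (Theorem 3.1).
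2. Under the randomized exponential time hypothesis, no algorithm that runs in polynomial time in all dimensions achieves a factor $(\log m)^\kappa$ with $\kappa<1/8$. This holds for the gradient, for the Hessian, and for the model values on a unit trust region (Theorem 6.2).

The second result separates quadratic models from linear ones. For functions with a Lipschitz *gradient*, interpolation is characterized exactly by convex conditions on pairs of points [16, 23, 24]. Optimal interpolants can therefore be computed by convex programming; see also [12]. For a Lipschitz Hessian, exact conditions are known in one variable [21]. Theorem 6.2 shows that, under the stated hypothesis, they have no tractable counterpart in general dimension.

The closest algorithmic work is that of Fefferman and Klartag [8], who fit smooth functions to data with tolerances. They treat $n$ as fixed, and their approximation factor and the constants in their running time depend on it. Chang [4] showed that the constant in Whitney's extension theorem [25] grows at most polynomially in $n$. Some growth is unavoidable because of obstructions in Hilbert space [20, 24], but those obstructions do not rule out other efficient tests. Harrow and Montanaro [11] proved conditional hardness of approximating tensor norms. That result does not imply ours, because data sampled from a cubic with a large third derivative may have a much smoother interpolant. Most of our work goes into excluding such interpolants.

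Section 2 defines the optimal error, and Section 3 gives the algorithm. In Section 4 we identify cubics whose values on a sparse set force every interpolant to be rough. Section 5 constructs such cubics from graphs, and Section 6 deduces the lower bound. Section 7 summarizes the results.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C,C_0,C_1$ are absolute constants that may change between occurrences. The sample points are distinct, and $m\ge2$. For a twice continuously differentiable $F$, let $L(F)$ be the Lipschitz constant of $\nabla^2F$, and let $J_iF$ be the quadratic Taylor polynomial of $F$ at $x_i$. We call $F$ *consistent* if $|F(x_i)-f_i|\le\epsilon_i$ for all $i$.

The error of a model is $\nu(q-J_1f_s)$, where $\nu$ is a seminorm on quadratics. Three standard choices are

$$\nu_q(q)=\max_{\|x-x_1\|\le1}|q(x)|,\qquad \nu_g(q)=\|\nabla q(x_1)\|,\qquad \nu_H(q)=\|\nabla^2q\|.\tag{4}$$

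Given $M>0$, define

$$R_\nu=R_\nu(\mathcal X,\epsilon,M)=\sup\{\nu(J_1\varphi):\ L(\varphi)\le M,\ |\varphi(x_i)|\le\epsilon_i,\ i=1,\dots,m\}.\tag{5}$$

The following standard fact from optimal recovery [18] identifies $R_\nu$ as the benchmark.

**Proposition 2.1.** *Over all $f_s$ with $L(f_s)\le M$ and all data satisfying (2), every rule for choosing a model has worst-case error at least $R_\nu$. Some rule has worst-case error at most $2R_\nu$.*

*Proof.* If $\varphi$ is admissible in (5), then both $\varphi$ and $-\varphi$ are consistent with zero data. Any model has error at least $\nu(J_1\varphi)$ for one of them. Conversely, return $J_1F$ for any consistent $F$ with $L(F)\le M$. Then $(F-f_s)/2$ is admissible in (5). □

We call an algorithm with input $(\mathcal X,f,\epsilon,M)$ *$\alpha$-optimal for $\nu$* if its output satisfies $\nu(q-J_1f_s)\le\alpha R_\nu$ for every consistent $f_s$ with $L(f_s)\le M$. A randomized algorithm must achieve this with probability at least $2/3$. When we discuss running time, inputs are rational.

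Our algorithm rests on a version of Whitney's theorem whose constant does not depend on $n$. The proof is in the appendix.

**Theorem 2.2.** *Suppose that quadratics $q_1,\dots,q_m$ satisfy*

$$\|\nabla^a(q_i-q_j)(x_j)\|\le\mu\|x_i-x_j\|^{3-a},\qquad a=0,1,2,\quad i\ne j.\tag{6}$$

*Then there is a function $F$ on $\mathbb R^n$ with $J_iF=q_i$ for all $i$ and $L(F)\le C(\log m)^{3/2}\mu$.*

## 3 An Algorithm for Scattered Data

We keep the tolerance constraints of (3) but give each sample point its own quadratic:

$$\mu^*=\inf_{\mu,q_1,\dots,q_m}\{\mu:\ \text{(6) holds and } |q_i(x_i)-f_i|\le\epsilon_i,\ i=1,\dots,m\}.\tag{7}$$

This is a semidefinite program with $O(mn^2)$ variables and $O(m^2)$ norm constraints. It is always feasible and does not involve $M$. The algorithm finds a feasible point with $\mu\le2\mu^*$ and returns $q_1$.

**Theorem 3.1.** *The algorithm can be implemented in polynomial time. For every sample set in every dimension, it is $C(\log m)^{3/2}$-optimal for all seminorms $\nu$ simultaneously. Moreover,*

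$$\mu^*\le\inf\{L(F):F\text{ is consistent}\}\le C(\log m)^{3/2}\mu^*.\tag{8}$$

*Proof.* If $F$ is consistent, Taylor's theorem shows that $q_i=J_iF$ and $\mu=L(F)$ are feasible in (7). Together with Theorem 2.2, this proves (8).

Now let $f_s$ be consistent with $L(f_s)\le M$, so that $\mu^*\le M$. Theorem 2.2 extends the computed quadratics to a consistent $F$ with $L(F)\le C(\log m)^{3/2}M$. Put $\alpha=2+L(F)/M$. Then $(F-f_s)/\alpha$ is admissible in (5), and hence $\nu(q_1-J_1f_s)\le\alpha R_\nu$.

For the running time, note that the least $\mu$ in (6) is a seminorm of $(q_1,\dots,q_m)$ that can be evaluated to any precision in polynomial time. Replacing each norm in (6) by the largest absolute entry changes this seminorm by a factor $n^{O(1)}$ and turns (7) into a linear program. If that program has value zero, its solution solves (7). Otherwise its value gives a positive lower bound on $\mu^*$ of polynomial bit length. It also confines the search to a rational polyhedron that is bounded modulo its lineality space, and the objective is constant along that space. The ellipsoid method [10] then attains the factor 2 in polynomial time. □

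With few points, $R_\nu$ may be infinite unless the curvature is bounded a priori. If a bound $\|\nabla^2f_s(x_1)\|_F\le\Lambda$ is known, it can be added to both (5) and (7). The same argument gives the same error guarantee.

## 4 Properties of Cubic Data

We now turn to the lower bound. Let $\mathcal A$ and $\mathcal C$ be finite sets and $T:\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}\to\mathbb R^{\mathcal C}$ a bilinear map, with norm $\|T\|=\max_{\|u\|=\|v\|=1}\|T[u,v]\|$. The cubic

$$p_T(u,v,w)=\langle T[u,v],w\rangle$$

satisfies $L(p_T)\le6\|T\|$. Thus data sampled from $p_T$ have a smooth interpolant when $\|T\|$ is small. For a converse, we need $T$ to correlate poorly with every bilinear map of small norm.

**Definition 4.1.** The map $T$ is *$\beta$-rigid* if there is a nonempty $\mathcal A'\subset\mathcal A$ such that, for independent uniform $a,b\in\mathcal A'$ and every bilinear map $S$ between the same spaces,

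$$\tfrac34\le\mathbb E\|T[e_a,e_b]\|^2\le1,\qquad \mathbb E\langle S[e_a,e_b],T[e_a,e_b]\rangle\le\|S\|/\beta.\tag{9}$$

For a positive integer $t$, let

$$\mathcal U_t=\Big\{t^{-1/2}\sum_{i=1}^t\sigma_ie_{a_i}:\ \sigma_i=\pm1,\ a_i\in\mathcal A\Big\}.$$

This set has at most $(2|\mathcal A|)^t$ points. The next lemma uses the fact that a smooth function responds almost linearly to each small summand, an idea related to [20, 24].

**Lemma 4.2.** *Let $T$ be $\beta$-rigid with $\beta\ge t^{1/4}$. If a function $F(u,v,w)$ satisfies*

$$\|\partial_v\nabla_wF(u,0,0)-T[u,\cdot]\|\le\tfrac18\qquad\text{for all }u\in\mathcal U_t,\tag{10}$$

*then $L(F)\ge t^{1/4}/4$.*

*Proof.* Assume that $L=L(F)$ is finite, and put $r=t^{-1/4}$. The map $\Phi(u,v)=\nabla_wF(u,v,0)$ has an $L$-Lipschitz derivative. Let $u=r^2\sum_i\sigma_ie_{a_i}$, with independent uniform signs $\sigma_i$ and indices $a_i\in\mathcal A'$. Let $v$ be an independent centered Gaussian vector in $\mathbb R^{\mathcal A'}$ with covariance $r^2\,\mathrm{Id}/|\mathcal A'|$. We estimate

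$$Q=\mathbb E\langle\Phi(u,v),T[u,v]\rangle$$

in two ways.

By (10) and Taylor's theorem,

$$\|\Phi(u,v)-\Phi(u,0)-T[u,v]\|\le\tfrac18\|v\|+\tfrac12L\|v\|^2.$$

Since $\mathbb E\|v\|^4\le3r^4$, the right side has root mean square at most $r/8+Lr^2$. By (9), $\tfrac34r^2\le\mathbb E\|T[u,v]\|^2\le r^2$. The term $\Phi(u,0)$ contributes nothing to $Q$ because $v$ is centered. Therefore

$$Q\ge\tfrac58r^2-Lr^3.\tag{11}$$

Next write $a=a_1$ and $u^\circ=u-r^2\sigma_1e_a$. Expanding $T[u,v]$ in its first argument and averaging over $\sigma_1$ gives

$$Q=tr^2\,\mathbb E\Big\langle\tfrac12\big(\Phi(u^\circ+r^2e_a,v)-\Phi(u^\circ-r^2e_a,v)\big),\,T[e_a,v]\Big\rangle.$$

The first entry of the inner product is within $Lr^4/2$ of $r^2\partial_u\Phi(u^\circ,v)e_a$. Since $tr^4=1$ and $\mathbb E\|T[e_a,v]\|\le r$,

$$Q\le\mathbb E\langle\partial_u\Phi(u^\circ,v)e_a,T[e_a,v]\rangle+\tfrac12Lr^3.\tag{12}$$

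The matrix function $z\mapsto\mathbb E\,\partial_u\Phi(u^\circ,v+z)$ on $\mathbb R^{\mathcal A'}$ is smooth and $L$-Lipschitz. Its derivative at zero is a bilinear map $S$ with $\|S\|\le L$, which we extend by zero to the other coordinates. Gaussian integration by parts gives, for fixed $a,b\in\mathcal A'$,

$$\mathbb E\big[v_b\,\partial_u\Phi(u^\circ,v)e_a\big]=\frac{r^2}{|\mathcal A'|}S[e_a,e_b].$$

The index $a$ is independent of $(u^\circ,v)$. Hence the expectation in (12) equals $r^2\,\mathbb E\langle S[e_a,e_b],T[e_a,e_b]\rangle$, which is at most $r^2L/\beta\le Lr^3$. Comparing with (11) yields $\tfrac58r^2\le\tfrac52Lr^3$. □

Function values suffice for the same conclusion. Given an integer $n\ge\max(64,t,|\mathcal A|,|\mathcal C|)$, put $h=n^{-3}$ and

$$\mathcal Y=\{(u,\sigma he_b,\sigma'he_c):\ u\in\mathcal U_t,\ b\in\mathcal A,\ c\in\mathcal C,\ \sigma,\sigma'\in\{0,1\}\}.\tag{13}$$

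**Lemma 4.3.** *Let $T$ be $\beta$-rigid with $\beta\ge t^{1/4}$. If $|F-p_T|\le n^{-8}$ on $\mathcal Y$, then $L(F)\ge t^{1/4}/4$.*

*Proof.* Suppose not, so that $L(F)\le n^{1/4}$. Consider the mixed difference quotient of $F$ on the four points of $\mathcal Y$ with given $u,b,c$. It is within $4n^{-2}$ of $T[u,e_b]_c$ and within $2hL(F)$ of $\partial_{v_b}\partial_{w_c}F(u,0,0)$. The norm in (10) is therefore at most $n(4n^{-2}+2n^{-11/4})\le1/8$, contradicting Lemma 4.2. □

## 5 Rigid Maps from Graphs

In this section we construct a map that is rigid when a graph has a large clique and has bounded norm when all cliques are much smaller. The first step is modeled on the product test [11] and the birthday-paradox argument of [1]. The second passes to a random subspace of a tensor product, in the spirit of [2].

### 5.1 A map that detects cliques

Let $\mathcal G$ be a simple graph with vertex set $V$, and let $\ell$ be a multiple of 20. Call two tuples $P=(p_s)$ and $Q=(q_s)$ in $V^\ell$ *compatible* if their $2\ell$ entries are distinct and pairwise adjacent. Their *label* is the tuple of unordered pairs

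$$c(P,Q)=(\{p_1,q_1\},\dots,\{p_\ell,q_\ell\}).$$

Define $T_{\mathcal G}[e_P,e_Q]=e_{c(P,Q)}$ for compatible pairs and zero otherwise. For $I\subset\{1,\dots,\ell\}$, let $(P^I,Q^I)$ be obtained by exchanging $p_s$ and $q_s$ for all $s\in I$. These $2^\ell$ pairs are exactly those with the same label as $(P,Q)$.

**Lemma 5.1.** *If $\ell\le k$ and every clique of $\mathcal G$ has at most $k$ vertices, then $\|T_{\mathcal G}\|^2\le2^{\ell-\ell^2/(4000k)}$.*

*Proof.* Assume that $T_{\mathcal G}\ne0$. Its norm is a sum $\sum u_Pv_Qw_{c(P,Q)}$ over compatible pairs, with nonnegative unit vectors $u,v,w$. Draw $(P,Q)$ with probability proportional to the summand. Let $c$ be its label, and let $o\in\{0,1\}^\ell$ record the order within each pair. Write $\mathsf H$ and $\mathsf I$ for entropy and mutual information in bits. Gibbs' inequality gives $\mathbb E\log_2u_P^2\le-\mathsf H(P)$, and likewise for $v$ and $w$. Thus

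$$2\log_2\|T_{\mathcal G}\|\le2\mathsf H(P,Q)-\mathsf H(P)-\mathsf H(Q)-\mathsf H(c)=\mathsf H(o\mid c)-\mathsf I(P;Q).\tag{14}$$

If $\mathsf H(o\mid c)\le0.9\ell$, we are done. Otherwise it suffices to show that $\mathsf I(P;Q)\ge\ell^2/(4000k)$.

We use the Motzkin–Straus theorem [19]: two independent vertices with the same distribution are equal or nonadjacent with probability at least $1/k$. Suppose that random vertices $p,q$ are always adjacent and that the pointwise minimum of their distributions has total mass $\theta$. Under the product of the two distributions, adjacency fails with probability at least $\theta^2/k$. Hence

$$\mathsf I(p;q)\ge-\log_2(1-\theta^2/k)\ge\theta^2/k.\tag{15}$$

Choose independent uniform positions $s_i,s'_i\in\{1,\dots,\ell\}$ for $i\le\ell/20$, and set $a_i=(s_i,p_{s_i})$ and $b_i=(s'_i,q_{s'_i})$. Data processing and the chain rule give

$$\mathsf I(P;Q)\ge\sum_{i,j\le\ell/20}\mathsf I(a_i;b_j\mid a_{<i},b_{<j}).\tag{16}$$

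Fix a term, and denote its conditioning variables by $\mathcal H$. Given $c$, they reveal independent positions and at most $\ell/10$ bits of $o$. Therefore

$$\sum_s\mathsf H(o_s\mid c,\mathcal H)\ge\mathsf H(o\mid c,\mathcal H)\ge0.8\ell.$$

Let $\pi_s$ be the smaller of the two probabilities of $o_s$ given $(c,\mathcal H)$. The corresponding binary entropy is at most $2\sqrt{\pi_s}$, so Jensen's inequality gives $\ell^{-1}\sum_s\mathbb E\pi_s\ge0.16$.

Given $(c,\mathcal H)$, each of $p_s$ and $q_s$ takes each of the two values in the $s$th pair of $c$ with probability at least $\pi_s$. Given $\mathcal H$, the distributions of $p_{s_i}$ and $q_{s'_j}$ therefore have common mass

$$\theta\ge2\ell^{-1}\sum_s\mathbb E[\pi_s\mid\mathcal H].$$

Thus $\mathbb E\theta^2\ge0.32^2>1/10$. By (15), each of the $\ell^2/400$ terms in (16) is at least $1/(10k)$. □

### 5.2 Reducing the norm

Lemma 4.2 cannot force $L(F)$ above $t^{1/4}$, so we must remove the factor $2^\ell$ from Lemma 5.1.

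Replace each vertex of $\mathcal G$ by $\ell^4$ copies, two copies being adjacent exactly when their originals are. The largest clique size does not change. Let $T^\circ$ be the map of Section 5.1 for the enlarged graph. Its arguments lie in $\mathbb R^{V^\ell}\otimes\mathbb R^D$, where $D=\ell^{4\ell}$ and $\mathbb R^D=(\mathbb R^{\ell^4})^{\otimes\ell}$.

Fix a positive integer $\beta\le2^{\ell/2}$, and put $\varrho=\beta2^{-\ell/2}$. Let $\Gamma$ be a $D\times\varrho D$ matrix with independent uniform entries $\pm D^{-1/2}$. With $\mathcal A=V^\ell\times\{1,\dots,\varrho D\}$, define

$$T[x,y]=T^\circ[(\mathrm{Id}\otimes\Gamma)x,(\mathrm{Id}\otimes\Gamma)y].\tag{17}$$

The columns of $\Gamma$ are unit vectors. For fixed compatible $P,Q\in V^\ell$, different choices of copies give different labels. Hence $\|T[e_{(P,i)},e_{(Q,j)}]\|$ equals one if $P,Q$ are compatible and zero otherwise.

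**Lemma 5.2.** *If $\mathcal G$ has a clique $W$ of size $K\ge8\ell^2$, then $T$ is $\beta$-rigid for every choice of $\Gamma$.*

*Proof.* Take $\mathcal A'=W^\ell\times\{1,\dots,\varrho D\}$. Two uniform tuples in $W^\ell$ are compatible with probability at least $1-2\ell^2/K\ge3/4$. This proves the first part of (9).

For each $s$, let $\phi_s$ assign independent random signs to the copies of the vertices of $W$, and put $\phi=\phi_1\otimes\cdots\otimes\phi_\ell$. If $c=(c_s)$ is the label of a compatible pair formed from these copies, put $\psi_c=\prod_s\prod_{z\in c_s}\phi_s(z)$. Otherwise put $\psi_c=0$. A product of signs has nonzero mean only when every sign occurs an even number of times. Thus, for $u,v\in\mathbb R^{W^\ell}\otimes\mathbb R^D$,

$$T^\circ[u,v]=\mathbb E\big[\langle\phi,u\rangle\langle\phi,v\rangle\psi\big].$$

Counting labels gives $\|\psi\|\le K^\ell D\,2^{-\ell/2}=|\mathcal A'|/\beta$. The vector $\xi=(\mathrm{Id}\otimes\Gamma^T)\phi$ satisfies $\mathbb E\|\xi\|^2=|\mathcal A'|$. Consequently, for any bilinear $S$,

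$$\sum_{a,b\in\mathcal A'}\langle S[e_a,e_b],T[e_a,e_b]\rangle=\mathbb E\langle S[\xi,\xi],\psi\rangle\le\|S\|\,|\mathcal A'|^2/\beta.\qquad\square$$

For the opposite case we use the matrix deviation inequality [17]. If $A$ is a $d\times D$ matrix of independent uniform signs, $\mathcal W\subset\mathbb R^D$ is bounded, and $Z$ is a standard Gaussian vector, then

$$\mathbb E\sup_{w\in\mathcal W}\big|\|Aw\|-\sqrt d\,\|w\|\big|\le C\,\mathbb E\sup_{w\in\mathcal W}|\langle Z,w\rangle|.\tag{18}$$

**Lemma 5.3.** *With probability at least $0.99$, $\|T\|^2\le\varrho^2\|T^\circ\|^2+C$.*

*Proof.* For $I\subset\{1,\dots,\ell\}$, regard $g\in\mathbb R^D$ as a matrix whose rows are indexed by the tensor factors in $I$. Let $\|g\|_I$ be its spectral norm; in particular, $\|g\|_\emptyset=\|g\|$. Put

$$\zeta_I=\ell^{-\min(|I|,\ell-|I|)},\qquad\mathcal K=\{g:\ \|g\|_I\le\zeta_I\text{ for all }I\}.$$

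Then $\sum_I\zeta_I\le2(1+1/\ell)^\ell\le6$. A standard Gaussian $d_1\times d_2$ matrix has expected norm at most $\sqrt{d_1}+\sqrt{d_2}$, so $\mathbb E\|Z\|_I\le2\sqrt D\,\zeta_I^2$. For the polar body $\mathcal W$ of $\mathcal K$, this gives

$$\mathbb E\sup_{w\in\mathcal W}|\langle Z,w\rangle|=\mathbb E\max_I\frac{\|Z\|_I}{\zeta_I}\le2\sqrt D\sum_I\zeta_I\le12\sqrt D.$$

Apply (18) to $\sqrt D\,\Gamma^T$. By Markov's inequality and homogeneity, there is $C_1\ge1$ such that, with probability at least $0.99$,

$$\|\Gamma^Tw\|\le\sqrt\varrho\,\|w\|+C_1\max_{g\in\mathcal K}\langle g,w\rangle\qquad\text{for all }w.$$

Both sides are support functions. Hence $\Gamma$ maps the unit ball into the sum of $C_1\mathcal K$ and the ball of radius $\sqrt\varrho$.

Let $x=(x_P)$ and $y=(y_Q)$ be unit vectors, written in blocks indexed by $V^\ell$. We can decompose

$$\Gamma x_P=\tilde u_P+u'_P,\qquad\|\tilde u_P\|\le\sqrt\varrho\,\|x_P\|,\qquad\|u'_P\|_I\le C_1\zeta_I\|x_P\|\quad\text{for all }I,$$

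and similarly $\Gamma y_Q=\tilde v_Q+v'_Q$. Summing over pairs with equal labels gives, for any $u,v$,

$$\|T^\circ[u,v]\|^2=\sum_I\ \sum_{P,Q\text{ compatible}}\operatorname{tr}\big(u_P\,u_{P^I}^T\,v_Q\,v_{Q^I}^T\big),\tag{19}$$

where the blocks are regarded as matrices according to $I$.

Substitute $u=\tilde u+u'$ and $v=\tilde v+v'$, and expand each trace into 16 terms. The terms with no primed factor sum to $\|T^\circ[\tilde u,\tilde v]\|^2\le\varrho^2\|T^\circ\|^2$. In any other term, we bound one primed factor in the spectral norm and the other three factors in the Frobenius norm. The result is at most

$$C_1^4\zeta_I\,\|x_P\|\|y_Q\|\|x_{P^I}\|\|y_{Q^I}\|.$$

The map $(P,Q)\mapsto(P^I,Q^I)$ is a bijection, so Cauchy–Schwarz bounds the sum over $P,Q$ by $C_1^4\zeta_I$. These terms therefore contribute at most $90C_1^4$ in total. □

### 5.3 From formulas to maps

**Proposition 5.4.** *There are an absolute integer constant $M_0\ge1$ and a randomized procedure with the following properties. Given a sufficiently large $N$ and a 3-CNF formula with at most $N$ clauses, it runs in time $\exp(N^{1/2+o(1)})$. It returns a rational bilinear map $T$ with $|\mathcal A|\ge N$ and $\|T[e_a,e_b]\|\le1$ for all $a,b$. Moreover:*

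1. *If the formula is satisfiable, then $T$ is $N$-rigid.*
2. *If it is unsatisfiable, then $L(p_T)\le M_0$ with probability at least $0.98$.*

*Proof.* Dinur's PCP theorem [7] provides a polynomial-time verifier that reads $O(1)$ bits, nonadaptively, from a proof of length $N_1$, where $N\le N_1\le N(\log N)^{O(1)}$. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $1/2$.

Put $j=\lceil2\log_2\log N\rceil$, $K=2^jN_1$, and $k=6N_1$. Draw $K$ independent tests, each consisting of $j$ independent runs of the verifier. Following [9], form a graph with one vertex for each test and each accepted assignment to the bits that it reads. Join two vertices from different tests if their assignments agree. Add an isolated vertex so that the graph is nonempty. It has at most $N(\log N)^{O(1)}$ vertices.

If the formula is satisfiable, the graph has a clique of size $K$. Otherwise a fixed proof passes at most $N_1$ tests in expectation. By Chernoff's bound, it passes $k$ or more with probability at most $2^{-k}$. A union bound over proofs shows that all cliques have size at most $k$, except with probability at most $2^{-5N_1}$.

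Let $\ell$ be the largest multiple of 20 with $8\ell^2\le K$. For large $N$ we have $\ell=N^{1/2+o(1)}\le k$ and $\ell^2/k\ge(\log N)^2/50$. Construct (17) with $\beta=N$, which takes time $\exp(O(\ell\log N))$. Lemma 5.2 gives the first claim. In the unsatisfiable case, Lemmas 5.1 and 5.3 give, with probability at least $0.98$,

$$\|T\|^2\le N^2\,2^{-\ell^2/(4000k)}+C\le1+C.\qquad\square$$

## 6 Limits of Efficient Algorithms

The lower bound uses the following assumption. By the sparsification lemma [13], it follows from the randomized exponential time hypothesis.

**Assumption 6.1.** *There is no $\theta<1$ for which a bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $\exp(O(N^\theta))$.*

**Theorem 6.2.** *Let Assumption 6.1 hold. Let $\kappa\ge0$ and $\gamma\ge1$ satisfy $\gamma+8\kappa<2$, and let $1\le\alpha(m)=O((\log m)^\kappa)$. Consider randomized algorithms that run in time $\exp(O((\log B)^\gamma))$ on inputs of bit length $B$, in arbitrary dimension.*

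1. *No such algorithm is $\alpha(m)$-optimal for any one of the seminorms in (4), even on inputs with $\epsilon=0$.*
2. *No such algorithm, given $\mathcal X$, $M$, and exact function values, distinguishes data that have an interpolant with $L(F)\le M$ from data that have none with $L(F)\le\alpha(m)M$. The same holds when gradients and Hessians are also prescribed at all sample points.*

*In particular, both statements apply to polynomial-time algorithms for every $\kappa<1/8$.*

*Proof.* Since $\gamma<2(1-4\kappa)$, we can choose $\tau\in(0,1/2)$ such that

$$\kappa(\tfrac12+\tau)<\tau/4,\qquad\gamma(\tfrac12+\tau)<1.\tag{20}$$

Given a formula with $N$ clauses, $N$ large, put $t=\lceil N^{\tau/4}\rceil^4$ and $M=M_0$. Each instance below is rational, and its size and construction time are at most $\exp(N^{1/2+\tau+o(1)})$. By (20), $\alpha(m)=o(t^{1/4})$, and the supposed algorithm runs in time $\exp(O(N^\theta))$ for some $\theta<1$.

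For the second statement, take $T$ from Proposition 5.4. Prescribe the values of $p_T$ on the set $\mathcal Y$ of (13), with $n=2|\mathcal A|+|\mathcal C|$, and prescribe its derivatives too if required. If the formula is unsatisfiable, then with probability at least $0.98$ the cubic $p_T$ is an interpolant with $L(p_T)\le M$. If it is satisfiable, Lemma 4.3 shows that every interpolant has $L(F)\ge t^{1/4}/4>\alpha(m)M$. Distinguishing the two cases contradicts Assumption 6.1.

For the first statement, we show that a near-optimal model selects the satisfiable one of two formulas.

*The instance.* Let $T_0,T_1$ be the maps for the two formulas. Place their cubics $p_0,p_1$ on disjoint blocks of a variable $y=(y^0,y^1)$, and put $p=p_0-p_1$. Add two scalar variables $s,s'$. Let $n$ be the total dimension and $\delta=n^{-11}$. Form the sets $\mathcal Y_0,\mathcal Y_1$ of (13) with this $n$, each embedded in its own block with the other block zero. On these sets $|p|\le h^2\sqrt t\le1$.

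The sample set consists of

- the points $(y,\delta,\delta p(y))$ for $y\in\mathcal Y_0\cup\mathcal Y_1$, and
- the stencil points $0$, $\pm e_i$, and $e_i+e_j$ for $i<j$, omitting $e_{n-1}+e_n$.

The center is $x_1=e_{n-1}$, that is, $(y,s,s')=(0,1,0)$. The functions

$$F_0=p_0(y),\qquad F_1=p_1(y)+\delta^{-2}ss'$$

agree at the points of the first kind by construction. Both vanish on the stencil, because each monomial of $p_0$ and $p_1$ involves three distinct variables. We use their common values as data, with $\epsilon=0$. Note that $J_1F_0=0$ and $J_1F_1=\delta^{-2}ss'$.

*The optimal error.* Suppose that at least one formula is satisfiable. Let $\varphi$ be admissible in (5), and put $\omega=\partial_s\partial_{s'}\varphi(0)$ and $\tilde\varphi=\varphi-\omega ss'$. The quadratic Taylor polynomial of $\tilde\varphi$ at zero has no $ss'$ term and is at most $M$ in absolute value on the stencil. Differences on the stencil then bound all its coefficients by $CM$. It follows that $\nu(J_1\tilde\varphi)\le CMn$ for each seminorm in (4), and that $\|\nabla\tilde\varphi\|\le CMnt$ on the ball of radius $\sqrt t+2$ about zero.

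That ball contains the points of the first kind, and $\varphi$ vanishes at them. Therefore

$$|\tilde\varphi(y,0,0)+\omega\delta^2p(y)|\le CMnt\delta,\qquad y\in\mathcal Y_0\cup\mathcal Y_1.$$

Suppose that $|\omega|\delta^2>4Mt^{-1/4}$. Then $F(y)=-\tilde\varphi(y,0,0)/(\omega\delta^2)$ has $L(F)<t^{1/4}/4$. Since $t\le n$, it also satisfies

$$|F-p|\le Cnt^{5/4}\delta\le n^{-8}\qquad\text{on }\mathcal Y_0\cup\mathcal Y_1.$$

Restricting $F$ or $-F$ to the block of a satisfiable formula contradicts Lemma 4.3. Hence $|\omega|\le4Mt^{-1/4}\delta^{-2}$. Because $\nu(ss')\le2$, for large $N$ we obtain

$$R_\nu\le9Mt^{-1/4}\delta^{-2}.\tag{21}$$

*The selection.* For $\nu_q$, $\nu_g$, and $\nu_H$, let $\lambda(q)$ denote $q(x_1+e_n)$, $\partial_{s'}q(x_1)$, and $\partial_s\partial_{s'}q$, respectively. Then $|\lambda|\le\nu$, $\lambda(J_1F_0)=0$, and $\lambda(J_1F_1)=\delta^{-2}$.

Suppose that formula $i$ is unsatisfiable and the other is satisfiable. With probability at least $0.98$ we have $L(F_i)\le M$. By (21), with probability at least $0.98\cdot\frac23>\frac12$ the returned model satisfies

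$$|\lambda(q)-\lambda(J_1F_i)|\le\alpha(m)R_\nu<\tfrac12\delta^{-2},$$

which identifies $i$. A majority vote over $O(\log N)$ independent repetitions of the whole construction reduces the failure probability to $N^{-2}$.

We finish with the self-reduction of Selman [22]. Set one variable of the given formula to each of its two values, apply the selection to the resulting pair, and continue with the formula not identified as unsatisfiable. If both or neither are satisfiable, either choice will do. After at most $3N$ steps we test the assignment obtained. This decides satisfiability with bounded error in time $\exp(O(N^\theta))$, contradicting Assumption 6.1. □

## 7 Concluding Remarks

We have compared efficiently computed quadratic models with the best models that scattered, noisy values allow, for functions with a Lipschitz Hessian. There are three conclusions.

- **Algorithm.** Tolerance constraints, combined with one quadratic per sample point, give a model within a factor $O((\log m)^{3/2})$ of optimal in polynomial time. No geometry condition and no knowledge of the Lipschitz constant are needed.

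- **Lower bound.** Under Assumption 6.1, a power of $\log m$ is unavoidable for polynomial-time algorithms in unrestricted dimension. A constant factor cannot be achieved even in time $\exp((\log B)^{2-\eta})$, for any fixed $\eta>0$.

- **Interpolation conditions.** Under the same assumption, the tractable conditions known for Lipschitz gradients have no analogue for Lipschitz Hessians, even up to a constant factor.

Under Assumption 6.1, the best exponent for polynomial-time algorithms lies between $1/8$ and $3/2$, and we have not determined it. The hard instances have very high dimension and do not bear on fixed $n$. The program (7) is also much larger than (3), and we have not tested it numerically.

## A Appendix

### A.1 Proof of Theorem 2.2

We average over a randomly perturbed nearest neighbor. The construction is a smooth relative of the random partitions that Lee and Naor [15] use for Lipschitz extension.

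*Proof.* Put $\lambda=1+\log m$. Let $i(y)$ be the index of a sample point nearest to $y$, with ties broken by index. For $\rho>0$, let $\sigma=\rho/\sqrt\lambda$ and define

$$w_i^\rho(x)=\mathbb P\{i(x+\sigma Z)=i\},\qquad F_\rho=\sum_iw_i^\rho q_i,$$

where $Z$ is a standard Gaussian vector. The weights are smooth and sum to one.

Fix $x$, and write $j=i(x)$, $d=\|x-x_j\|$, $\iota=i(x+\sigma Z)$, and $r=\|x-x_\iota\|$. Let

$$W=\max_{i\ne j}\frac{|\langle Z,x_i-x_j\rangle|}{\|x_i-x_j\|}.$$

The definition of $\iota$ gives

$$r^2-d^2\le2\sigma\langle Z,x_\iota-x_j\rangle\le2\sigma W(r+d),$$

so $r\le d+2\sigma W$. Since $W$ is a maximum of fewer than $m$ absolute standard Gaussians, $\mathbb EW^6\le C\lambda^3$. Hence

$$(\mathbb Er^6)^{1/6}\le d+C_0\rho.\tag{22}$$

Let $\partial$ denote differentiation in a unit direction $e$. Differentiating the Gaussian density $a$ times produces $\sigma^{-a}$ times a Hermite polynomial in $\langle Z,e\rangle$. By Cauchy–Schwarz, for any numbers $y_i$ and any $a\le3$,

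$$\Big|\sum_iy_i\,\partial^aw_i^\rho(x)\Big|\le C\sigma^{-a}(\mathbb Ey_\iota^2)^{1/2}.\tag{23}$$

Expanding $q_i-q_j$ about $x_j$ and using (6) together with $\|x_i-x_j\|\le2\|x-x_i\|$ gives

$$|\partial^a(q_i-q_j)(x)|\le C\mu\|x-x_i\|^{3-a},\qquad a\le3.$$

The Leibniz rule, (22), and (23) now yield

$$|\partial^a(F_\rho-q_j)(x)|\le C\mu\,\sigma^{-a}(d+\rho)^3,\qquad a\le3.\tag{24}$$

It remains to join the scales. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. With $C_1=2(1+C_0)$, put

$$\eta_\rho(x)=\sum_iw_i^\rho(x)\,\chi\Big(\frac{\|x-x_i\|}{C_1\rho}\Big),\qquad\theta_\rho=1-\chi(4\eta_\rho).$$

If $d\le\rho$, then (22) and Markov's inequality give $\eta_\rho\ge1/2$, so $\theta_\rho=1$. If $d\ge2C_1\rho$, then $\theta_\rho=0$. By (23) and the chain rule, $|\partial^a\theta_\rho|\le C\sigma^{-a}$ for $a\le3$.

Outside $\mathcal X$, define

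$$F=\sum_{\rho\in2^{\mathbb Z}}(\theta_{2\rho}-\theta_\rho)F_\rho.$$

The coefficients sum to one, and the coefficient of $F_\rho$ is supported where $\rho\le d\le4C_1\rho$. Near each point there are therefore a bounded number of nonzero terms, all with $\rho$ comparable to $d$. By (24),

$$|\partial^a(F-q_j)(x)|\le C\mu\lambda^{a/2}d^{3-a},\qquad a\le3.$$

By polarization, the same bounds hold for the full derivatives. The cases $a\le2$ show that $F$ extends to a twice continuously differentiable function with $J_jF=q_j$ for every $j$. The case $a=3$ gives $L(F)\le C\lambda^{3/2}\mu$. □
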